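\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\begin{IEEEproof}[#1]}{\end{IEEEproof}}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KO}{K_{\mathrm{O}}}
\newcommand{\KDK}{K_{\mathrm{DK}}}
\newcommand{\KML}{K_{\mathrm{ML}}}
\newcommand{\Ku}{K_{\mathrm{u}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Omura's Exponent and the Maximal Error Probability of Maximum-Likelihood Decoding Above Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beyond a threshold rate, Omura's exponent exceeds the strong converse exponent of a discrete memoryless channel. The Dueck--K\"orner construction closes the gap by adding messages that need never be decoded. We ask which exponent can be guaranteed to \emph{every} message under maximum-likelihood decoding, with ties broken by message index or counted as errors. We give a single-letter answer at all rates for binary-input channels, for positive channels with strictly monotone likelihood ratios, and for channels with an acyclic transition graph. In the acyclic case the answer is the convex envelope of Omura's exponent, and for erasure channels it is Omura's exponent itself. Whenever the maximum-likelihood pairs of the channel form an acyclic graph, the new exponent leaves that of Dueck and K\"orner exactly where Omura's does. For almost every channel, it then follows Omura's exponent over a further interval of rates. The single-letter formula fails for general channels, where a solution would determine the Shannon capacity of every regular graph.
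\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $W$ be the transition matrix of a discrete memoryless channel (DMC) with finite alphabets $\X$ and $\Y$. We assume that $|\X|\ge2$ and that each output can occur under some input. A code of blocklength $n$ is a list $\bx_1,\dots,\bx_M\in\X^n$. Its maximum-likelihood (ML) decoder returns the smallest index $m$ that maximizes $W^n(\by|\bx_m)$. Write $p_m$ for the probability of correct decoding when $m$ is sent, and $\bar p$ for the average of the $p_m$. No other decoder has a larger average.

At rates above capacity, $\bar p$ tends to zero \cite{Wolfowitz}, and does so exponentially \cite{Arimoto}. Omura \cite{Omura} obtained the achievable exponent
\begin{equation*}
\KO(R):=\min_{P,V:\,I(P,V)\ge R}D(V\|W|P).
\end{equation*}
Dueck and K\"orner \cite{DK} proved that, for the best codes of rate at least $R$, the quantity $-\frac1n\log\bar p$ converges to
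\begin{equation*}
\KDK(R):=\min_{P,V}\big\{D(V\|W|P)+|R-I(P,V)|^+\big\}.
\end{equation*}

Joudeh and Tan \cite{JT} recently found the rates at which these exponents agree. Call $(x,y)$ an \emph{ML pair} if $W(y|x)=\max_{x'}W(y|x')$, and put
\begin{align*}
C_\infty&:=\log\sum\nolimits_y\max_xW(y|x),\\
Q^\star(y)&:=\mathrm e^{-C_\infty}\max_xW(y|x).
\end{align*}
Let $R_\star$ and $R^\star$ be the least and greatest values of $I(X;Y)$ when $Y\sim Q^\star$ and $(X,Y)$ is almost surely an ML pair. By \cite[Sec.~II-B and Theorem~1]{JT},
\begin{align}
&\KDK(R)\ge R-C_\infty,\ \text{with equality iff } R\ge R_\star,\label{eq:JTa}\\
&\KO(R)=\KDK(R)\ \text{iff } R\le R^\star.\label{eq:JTc}
\end{align}

Past $R^\star$, Omura's exponent thus appears to be the outcome of a lossy argument. Dueck and K\"orner improve on it by padding a smaller codebook with messages that the decoder may ignore. This serves the average, but the added messages can have $p_m=0$. Expurgation does not repair the defect, since above capacity an exponentially small fraction of the messages may carry the whole average. We therefore ask what can be promised to every message. Define
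\begin{equation*}
\KML(R):=\inf\ \limsup_{n\to\infty}\Big(-\frac1n\log\min_m p_m\Big),
\end{equation*}
where the infimum is over sequences of codes with $\liminf\frac1n\log M\ge R$. This is the strong converse exponent of ML decoding under the maximal error criterion. Counting ties as errors gives an exponent $\Ku(R)\ge\KML(R)$, and we shall see that the two are equal. Randomized tie-breaking is a different problem, whose answer is $\KDK$ (Section~\ref{sec:cutoff}).

We know of no earlier determination of $\KML$. Decoder ties have been studied in finite-blocklength bounds \cite{HKE} and for error exponents below capacity \cite{CCAH}. On the erasure channel, the closest results are combinatorial. They bound the size of a code in which each word is identified by some small set of coordinates \cite{CRZ}, or is so identified recursively \cite{SSYZ}. These bounds concern the existence of one identifying set, whereas $p_m$ is the probability of observing one.

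Our results involve two bipartite graphs on $\X\cup\Y$. The \emph{transition graph} $\mathsf G$ joins $x$ to $y$ when $W(y|x)>0$, and its subgraph $\mathsf G^\star$ consists of the ML pairs. We call $W$ \emph{acyclic} if $\mathsf G$ is a forest; this class is familiar from zero-undetected-error coding \cite{PS,BLS}. We call $W$ \emph{ordered} if $|\X|=2$, or if all its entries are positive and the alphabets can be numbered so that $W(y|x+1)/W(y|x)$ is strictly increasing in $y$ for each $x<|\X|$. Amplitude modulation in Gaussian noise, followed by an interval quantizer, is an example.

\subsubsection*{Contributions}
\begin{itemize}
\item[(i)] For ordered channels, acyclic channels and their products, we prove a single-letter formula for $\KML$ at all rates (Theorem~\ref{thm:main}). The converse is an inequality for fractional powers of the $p_m$ that holds at every blocklength.
\item[(ii)] We give $\KO$ and $R^\star$ an operational meaning in the range where Omura's bound is loose for the average. If $\mathsf G^\star$ is a forest, then $\KML=\KDK$ exactly up to $R^\star$. For almost every DMC, $\KML=\KO$ on a strictly longer interval (Theorem~\ref{thm:threshold}). For erasure channels, $\KML=\KO$ at all rates.
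\item[(iii)] We show that the formula in (i) fails for some channels, and that the general problem contains the Shannon capacity of regular graphs (Proposition~\ref{prop:shannon}).
\end{itemize}

\section{A Moment Formula for $\KML$}
For a weight vector $s\in[0,\infty)^{\X}$, define the cones
\begin{equation*}
\K_x(s):=\big\{\ell\in[0,\infty)^{\X}: s(x)\ell(x)>s(u)\ell(u)\ \forall u\ne x\big\}
\end{equation*}
and the regions $\D_x(s):=\{y:W(y|\cdot)\in\K_x(s)\}$. These are the strict maximum a posteriori regions for a prior proportional to $s$. Put $w_x(s):=W(\D_x(s)|x)$ and, for $\lambda>0$,
\begin{equation*}
Z_\lambda(W):=\max_s\sum_xw_x(s)^{1/\lambda}.
\end{equation*}
The maximum is over finitely many families of regions. We write $\Gamma_\lambda:=\log Z_\lambda(W)$ and $\bar\Gamma_\lambda:=\sup_k\frac1k\log Z_\lambda(W^k)$. We repeatedly use the Gibbs identity
\begin{equation}
\lambda\log\sum_xw_x^{1/\lambda}=\max_P\Big\{\lambda H(P)+\sum_xP(x)\log w_x\Big\},
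\label{eq:gibbs}
\end{equation}
whose maximizer is $P_\lambda(x)\propto w_x^{1/\lambda}$.

\begin{lemma}\label{lem:ties}
Given $s$ and a linear order on $\X$, there is $s'$ such that $y\in\D_x(s')$ whenever $x$ is the first maximizer of $s(\cdot)W(y|\cdot)$ and the maximum is positive. Consequently, for every code and every $\lambda>0$,
\begin{equation}
\sum_mp_m^{1/\lambda}\le Z_\lambda(W^n).\label{eq:moment}
\end{equation}
\end{lemma}
\begin{proof}
Let $k(x)$ be the position of $x$ in the order, and take $s'(x)=(1-\eta)^{k(x)}s(x)$. For small $\eta>0$, strict comparisons are preserved and positive ties go to the earlier input.

A message that repeats an earlier codeword has $p_m=0$ and may be deleted. Now apply the first claim to $W^n$, with $s$ the indicator of the codebook and the codewords ordered by index. This gives $p_m\le w_{\bx_m}(s')$.
\end{proof}

\begin{proposition}\label{prop:multi}
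For every DMC and every $R\ge0$, we have $\Ku(R)=\KML(R)$ and
\begin{equation}
\KML(R)=\max\Big\{\KDK(R),\,\sup_{\lambda\ge1}\lambda(R-\bar\Gamma_\lambda)\Big\}.
\label{eq:multi}
\end{equation}
\end{proposition}
\begin{proof}
Since $\min_mp_m\le\bar p$ and $\KDK$ is continuous, $\KML\ge\KDK$. By \eqref{eq:moment}, $M(\min_mp_m)^{1/\lambda}\le\mathrm e^{n\bar\Gamma_\lambda}$, so $\KML(R)\ge\lambda(R-\bar\Gamma_\lambda)$. It remains to bound $\Ku$ from above by the right side of \eqref{eq:multi}.

Set $\Ku=0$ at negative rates. Then $\Ku$ is nondecreasing, and it is lower semicontinuous by a diagonal argument. It is also convex, because in a product of two codes, a word that wins strictly in each part wins strictly overall. Hence
\begin{equation}
\Ku(R)=\sup_{\lambda\ge0}\{\lambda R-\Ku^*(\lambda)\},\label{eq:biconj}
\end{equation}
where $\Ku^*(\lambda):=\sup_r\{\lambda r-\Ku(r)\}$.

Fix $s$ and a distribution $P$ supported where $w_x(s)>0$. Take as codebook all words of a type that tends to $P$ and has the same support. Suppose that $\bx$ is sent and $y_i\in\D_{x_i}(s)$ for all $i$. For every other codeword $\bx'$,
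\begin{equation*}
\prod_is(x_i)W(y_i|x_i)>\prod_is(x'_i)W(y_i|x'_i).
\end{equation*}
The two products of weights are equal, so $\bx$ is the unique ML codeword. Therefore
\begin{equation}
\Ku(H(P))\le-\sum_xP(x)\log w_x(s).\label{eq:type}
\end{equation}
The same construction applies to $W^k$, with codewords padded by fewer than $k$ fixed letters. By \eqref{eq:gibbs}, it gives $\Ku^*(\lambda)\ge\lambda\bar\Gamma_\lambda$ for every $\lambda>0$. This handles the terms $\lambda\ge1$ in \eqref{eq:biconj}.

For $0<\lambda<1$, take a code of length $k$ and rate at least $R$ that maximizes $\bar p$. By \eqref{eq:moment} and Jensen's inequality, $Z_\lambda(W^k)\ge M\bar p^{\,1/\lambda}$. Letting $k\to\infty$, the theorem of Dueck and K\"orner gives $\lambda\bar\Gamma_\lambda\ge\lambda R-\KDK(R)$. These terms of \eqref{eq:biconj} are thus at most $\KDK(R)$. The term $\lambda=0$ vanishes.
\end{proof}

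An \emph{ML map} is a function $\phi:\Y\to\X$ for which every $(\phi(y),y)$ is an ML pair. It is a \emph{priority map} if $\phi(y)$ is always the first ML input in one fixed order on $\X$. For $Y\sim Q^\star$, convexity of $I(X;Y)$ in the law of $X$ given $Y$ shows that
\begin{equation}
R^\star=\max_{\phi\ \text{ML map}}H(\phi(Y)).\label{eq:Rstar}
\end{equation}
Let $R^\circ$ be the same maximum taken over priority maps. Then $R_\star\le R^\circ\le R^\star$.

\begin{corollary}\label{cor:low}
For every DMC, $\KML=\KDK$ on $[0,R^\circ]$.
\end{corollary}
\begin{proof}
Let $\phi$ attain $R^\circ$, and let $P$ be the law of $\phi(Y)$. Lemma~\ref{lem:ties}, applied to constant weights, gives $s$ with $w_x(s)=\mathrm e^{C_\infty}P(x)$. By \eqref{eq:gibbs}, $\lambda\Gamma_\lambda\ge(\lambda-1)R^\circ+C_\infty$. For $\lambda\ge1$ and $R\le R^\circ$, it follows that $\lambda(R-\bar\Gamma_\lambda)\le R-C_\infty$. Now use \eqref{eq:JTa} and \eqref{eq:multi}.
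\end{proof}

\subsection{Omura's exponent in the dual domain}
The supporting lines of $\KO$ have a similar form, with arbitrary partitions in place of the regions $\D_x(s)$. For any map $\phi:\Y\to\X$, let
\begin{equation*}
g_\phi(\lambda):=\lambda\log\sum_xW(\phi^{-1}(x)|x)^{1/\lambda},
\end{equation*}
and put $\Omega_\lambda:=\frac1\lambda\max_\phi g_\phi(\lambda)$. Clearly $\Omega_\lambda\ge\Gamma_\lambda$.

\begin{lemma}\label{lem:omura}
The closed convex envelope of $\KO$ is
\begin{equation*}
\max\Big\{\KDK(R),\,\sup_{\lambda\ge1}\lambda(R-\Omega_\lambda)\Big\}.
\end{equation*}
\end{lemma}
\begin{proof}
As $\KO$ is nondecreasing, its envelope is the supremum over $\lambda\ge0$ of the lines
\begin{equation*}
\lambda R-\max_{P,V}\{\lambda I(P,V)-D(V\|W|P)\}.
\end{equation*}
The supremum over $\lambda\in[0,1]$ is $\KDK(R)$ \cite[Sec.~II-A]{JT}. For $\lambda\ge1$, the expression in braces equals
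\begin{equation*}
H(Y)+\mathbb E\log W(Y|X)+(\lambda-1)I(X;Y),
\end{equation*}
where $(X,Y)\sim P\times V$. For a fixed law of $Y$, this is convex in the law of $X$ given $Y$. We may therefore take $X=\phi(Y)$. Then $I(P,V)=H(P)$ and
\begin{equation}
D(V\|W|P)\ge-\sum_xP(x)\log W(\phi^{-1}(x)|x),\label{eq:cond}
\end{equation}
with equality when $V(\cdot|x)$ is $W(\cdot|x)$ conditioned on $\phi^{-1}(x)$. By \eqref{eq:gibbs}, the maximum is $\lambda\Omega_\lambda$.
\end{proof}

\subsection{Auxiliary outputs}
The main task is to remove the regularization in $\bar\Gamma_\lambda$. Our device is to present the decoder with likelihood vectors that the channel need not produce. Fix $\lambda\ge1$. A \emph{majorant} of $W$ is a finitely supported nonnegative measure $\nu$ on $[0,\infty)^{\X}$ such that
\begin{equation}
\nu(\K_x(s))\ge w_x(s)^{1/\lambda}\quad\text{for all $x$ and $s$.}\label{eq:majorant}
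\end{equation}
For fixed $s$ the cones are disjoint, so the total mass $|\nu|$ is at least $Z_\lambda(W)$. We call $\nu$ \emph{exact} if $|\nu|=Z_\lambda(W)$.

\begin{lemma}\label{lem:tensor}
If $\lambda\ge1$ and $\nu$ is a majorant of $W$, then $Z_\lambda(W\times W')\le|\nu|\,Z_\lambda(W')$ for every DMC $W'$.
\end{lemma}
\begin{proof}
Fix weights $s$ on $\X\times\X'$. Let $f_{xx'}(\ell,y')$ equal one if $(x,x')$ is the unique maximizer of
\begin{equation*}
(u,u')\mapsto s(u,u')\,\ell(u)\,W'(y'|u'),
\end{equation*}
and zero otherwise.

First fix $y'$, and put $t(u):=\max_{u'}s(u,u')W'(y'|u')$. If $x'$ is the unique maximizer in the definition of $t(x)$, then $f_{xx'}(\cdot,y')$ is the indicator of $\K_x(t)$. If not, it vanishes. In both cases, \eqref{eq:majorant} gives
\begin{equation*}
\sum_yW(y|x)f_{xx'}(W(y|\cdot),y')\le\Big(\sum_\ell\nu(\ell)f_{xx'}(\ell,y')\Big)^{\lambda}.
\end{equation*}
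Averaging the left side under $W'(y'|x')$ yields $w_{xx'}(s)$. By Minkowski's inequality in $L^\lambda(W'(\cdot|x'))$ and $f^\lambda=f$,
\begin{equation}
w_{xx'}(s)^{\frac1\lambda}\le\sum_\ell\nu(\ell)\Big(\sum_{y'}W'(y'|x')f_{xx'}(\ell,y')\Big)^{\frac1\lambda}.
\label{eq:mink}
\end{equation}

Next fix $\ell$, and put $t'(u'):=\max_us(u,u')\ell(u)$. For each $x'$, the function $f_{xx'}(\ell,\cdot)$ vanishes unless $x$ is the unique maximizer in the definition of $t'(x')$. For that one $x$, it is the indicator of the region $\D_{x'}(t')$ of $W'$. The coefficients of $\nu(\ell)$ in \eqref{eq:mink} therefore sum over $(x,x')$ to at most $Z_\lambda(W')$.
\end{proof}

This use of Minkowski's inequality follows the usual tensorization of hypercontractive inequalities \cite{Beckner}. We now construct exact majorants for two classes of channels.

\subsection{Ordered channels}
Let $W$ be ordered, with $\X=\{1,\dots,q\}$ and $\Y=\{1,\dots,r\}$, and put $L_k(y):=W(y|k+1)/W(y|k)$. If $q=2$, we first merge outputs with the same ratio $L_1(y)\in[0,\infty]$, which changes no $w_x(s)$, and then sort the outputs. Each $L_k$ is now strictly increasing. Define
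\begin{equation*}
F_k(j):=\max\sum_{x=1}^kW(I_x|x)^{1/\lambda},
\end{equation*}
where $I_1,\dots,I_k$ are disjoint, possibly empty intervals in $\{1,\dots,j\}$, arranged from left to right. Set $F_0(j)=F_k(0)=0$.

\begin{lemma}\label{lem:ordered}
For every $\lambda\ge1$, an ordered channel has an exact majorant, and $Z_\lambda(W)=F_q(r)$.
\end{lemma}
\begin{proof}
We first show that $F_q(r)\le Z_\lambda(W)$. Take optimal intervals, and let $x_1<\dots<x_d$ be the inputs whose intervals are nonempty. Give all other inputs weight zero. Choose $s(x_a)/s(x_{a+1})$ strictly between the values of $W(y|x_{a+1})/W(y|x_a)$ at $y=\max I_{x_a}$ and at $y=\min I_{x_{a+1}}$. For $y\in I_{x_a}$, the sequence $b\mapsto s(x_b)W(y|x_b)$ rises strictly up to $b=a$ and then falls strictly. Hence $w_{x_a}(s)\ge W(I_{x_a}|x_a)$.

It now suffices to find a majorant of mass $F_q(r)$. For $t\in[0,F_q(r))$ and $1\le k<q$, let $y_k(t)$ be the least $j$ with $F_k(j)>t$, or $r$ if there is none. If $q=2$, take $\ell_t$ to be the column $W(y_1(t)|\cdot)$. If $q>2$, take
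\begin{equation*}
\ell_t(1)=1,\qquad \ell_t(k+1)=\ell_t(k)\,L_k(y_k(t)).
\end{equation*}
Let $\nu$ be the image of Lebesgue measure under $t\mapsto\ell_t$.

Fix $x$ and $s$ with $\D_x(s)$ nonempty, and let $i$ and $j$ be its least and greatest elements. By the definition of $F$,
\begin{equation*}
F_x(j)-F_{x-1}(i-1)\ge W(\{i,\dots,j\}|x)^{\frac1\lambda}\ge w_x(s)^{\frac1\lambda}.
\end{equation*}
So \eqref{eq:majorant} follows if $\ell_t\in\K_x(s)$ whenever $F_{x-1}(i-1)\le t<F_x(j)$. Since $F$ is nondecreasing in both arguments, such $t$ satisfy
\begin{equation*}
y_k(t)\le j\ \text{ for }k\ge x,\qquad y_k(t)\ge i\ \text{ for }k<x.
\end{equation*}
If $q=2$, this places $y_1(t)$ in $\D_x(s)$, which is an initial segment for $x=1$ and a final segment for $x=2$. If $q>2$, then for $u>x$,
\begin{equation*}
s(u)\frac{\ell_t(u)}{\ell_t(x)}\le s(u)\prod_{k=x}^{u-1}L_k(j)=s(u)\frac{W(j|u)}{W(j|x)}<s(x),
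\end{equation*}
because $j\in\D_x(s)$. For $u<x$, we have $\ell_t(u)/\ell_t(x)\le\prod_{k=u}^{x-1}L_k(i)^{-1}=W(i|u)/W(i|x)$, and we use $i\in\D_x(s)$ in the same way.
\end{proof}

\subsection{Forests}
A \emph{star} is a set $S=\{x\}\cup A$, where $x\in\X$ and $A$ is a nonempty set of neighbors of $x$ in $\mathsf G$. Its value is $c(S):=W(A|x)^{1/\lambda}$. A \emph{fractional packing} gives nonnegative weights to the stars, with total weight at most one on each vertex. Let $\Lambda_\lambda$ be the largest total value of a fractional packing. Every map $\phi$ yields a family of disjoint stars, so
\begin{equation}
Z_\lambda(W)\le\mathrm e^{\Omega_\lambda}\le\Lambda_\lambda.\label{eq:chain}
\end{equation}

\begin{lemma}\label{lem:forest}
Suppose that $\mathsf G^\star$ is a forest. Then every ML map is a priority map. Moreover, there is $\lambda_0>1$ such that, for $\lambda\in[1,\lambda_0]$, the channel has an exact majorant and $\Gamma_\lambda=\Omega_\lambda$. If $\mathsf G$ is a forest, this holds for all $\lambda\ge1$.
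\end{lemma}
\begin{proof}
By linear programming duality, there are vertex weights $\pi\ge0$ of total $\Lambda_\lambda$ with $\pi(S)\ge c(S)$ for every star. Put mass $\pi(y)$ at the column $W(y|\cdot)$ and mass $\pi(x)$ at the unit vector of $x$. If $\D_x(s)$ is nonempty, then $\K_x(s)$ contains that unit vector and the columns of all $y\in\D_x(s)$. We thus have a majorant of mass $\Lambda_\lambda$. In view of \eqref{eq:chain}, it is enough to prove $\Lambda_\lambda\le Z_\lambda(W)$. Let $\mathsf T$ be $\mathsf G$ or $\mathsf G^\star$, assumed to be a forest.

\emph{Step 1: a fractional packing of stars of $\mathsf T$ is no better than the best disjoint family of such stars.} This is a classical property of subtrees \cite{Frank}, and we recall the argument. Root each component, and call the vertex of a star nearest the root its top. In order of decreasing depth, let $\sigma(v)\ge0$ be the least number for which $\sigma(S)\ge c(S)$ for all stars $S$ of $\mathsf T$ with top $v$. The total of $\sigma$ bounds the value of any fractional packing of these stars.

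Now visit the vertices in order of increasing depth. When $v$ is uncovered and $\sigma(v)>0$, select a star with top $v$ and $\sigma(S)=c(S)$. An earlier star that met $S$ would contain $v$, so the selected stars are disjoint. They cover the support of $\sigma$, and hence their values add up to its total.

\emph{Step 2: disjoint stars $\{x\}\cup A_x$ of $\mathsf T$ have total value at most $Z_\lambda(W)$.} Draw an arrow from $x$ to $u\ne x$ if $u$ has a neighbor in $A_x$ in $\mathsf T$. A directed cycle would give a cycle in $\mathsf T$. So $\X$ has an order in which every $y\in A_x$ has $x$ as its first neighbor. If $\mathsf T=\mathsf G$, take $s(x)=\eta^{k(x)}$, with $k(x)$ the position of $x$ and $\eta>0$ small. If $\mathsf T=\mathsf G^\star$, take $s$ from Lemma~\ref{lem:ties} applied to constant weights. In both cases $A_x\subseteq\D_x(s)$, as required. For $\mathsf T=\mathsf G^\star$, this order also shows that ML maps are priority maps.

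Steps 1 and 2 settle the case in which $\mathsf G$ is a forest.

\emph{Step 3: for $\lambda$ near one, some optimal packing uses only stars of $\mathsf G^\star$.} At $\lambda=1$, an output $y$ contributes at most $\max_xW(y|x)$ to the value. An ML map attains all these bounds at once. Every optimal packing at $\lambda=1$ therefore uses only stars of $\mathsf G^\star$. The polytope of packings does not depend on $\lambda$ and has finitely many extreme points. By continuity, an extreme point that is suboptimal at $\lambda=1$ stays suboptimal on some interval $[1,\lambda_0]$. On that interval, Steps 1 and 2 apply with $\mathsf T=\mathsf G^\star$.
\end{proof}

\section{Main Results}
\label{sec:main}
We can now evaluate $\KML$ and compare it with the two classical exponents.

\begin{theorem}\label{thm:main}
Let $W$ be ordered, acyclic, or a finite product of such channels.
\begin{itemize}
\item[(a)] For every $\lambda\ge1$ and every code of blocklength $n$,
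\begin{equation*}
\sum_mp_m^{1/\lambda}\le Z_\lambda(W^n)=Z_\lambda(W)^n.
\end{equation*}
\item[(b)] For every $R\ge0$,
\begin{equation*}
\KML(R)=\max\Big\{\KDK(R),\,\sup_{\lambda\ge1}\lambda(R-\Gamma_\lambda)\Big\}.
\end{equation*}
\item[(c)] If $W$ is acyclic, then $\KML$ is the closed convex envelope of $\KO$.
\end{itemize}
\end{theorem}

Part (a) says that no choice of codebook or prior makes the sum larger than it is for uncoded transmission with letter-by-letter decisions. By \eqref{eq:type}, the supporting lines in (b) with $\lambda\ge1$ are attained by codebooks consisting of an entire type class.

\begin{proof}
By Lemmas~\ref{lem:ordered} and~\ref{lem:forest}, each ordered or acyclic factor has an exact majorant for every $\lambda\ge1$. Removing factors one at a time with Lemma~\ref{lem:tensor} shows that $Z_\lambda$ of any product of them is at most the product of their $Z_\lambda$. Product weights give the reverse inequality. Together with \eqref{eq:moment}, this proves (a) and shows that $\bar\Gamma_\lambda=\Gamma_\lambda$. Part (b) now follows from Proposition~\ref{prop:multi}. For acyclic $W$, Lemma~\ref{lem:forest} gives $\Gamma_\lambda=\Omega_\lambda$, and Lemma~\ref{lem:omura} yields (c).
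\end{proof}

Near the threshold, much less structure is needed.

\begin{theorem}\label{thm:threshold}
Let $W$ be a DMC for which $\mathsf G^\star$ is a forest.
\begin{itemize}
\item[(a)] $\KML(R)=\KDK(R)$ if and only if $R\le R^\star$.
\item[(b)] Suppose that each output $y$ has a unique ML input $\phi(y)$, and that the law of $\phi(Y)$, for $Y\sim Q^\star$, is not uniform on its support. Then $\KML=\KO$ on $[0,R^\star+\delta]$ for some $\delta>0$.
\end{itemize}
For any alphabet sizes $|\X|,|\Y|\ge2$, all of these hypotheses hold for Lebesgue-almost every $W$.
\end{theorem}

\begin{proof}
\emph{Part (a).} By Lemma~\ref{lem:forest} and \eqref{eq:Rstar}, $R^\circ=R^\star$. Corollary~\ref{cor:low} then gives equality for $R\le R^\star$.

For the converse, Lemmas~\ref{lem:tensor} and~\ref{lem:forest} give
\begin{equation}
\bar\Gamma_\lambda=\Gamma_\lambda=\Omega_\lambda,\qquad1\le\lambda\le\lambda_0.\label{eq:local}
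\end{equation}
We have $g_\phi(1)\le C_\infty$, with equality exactly for ML maps. For an ML map, differentiation gives $g_\phi'(1)=H(\phi(Y))$. There are finitely many maps, so by \eqref{eq:Rstar},
\begin{equation*}
\lambda(R-\Omega_\lambda)=R-C_\infty+(\lambda-1)(R-R^\star)+o(\lambda-1)
\end{equation*}
as $\lambda\downarrow1$. If $R>R^\star$, this exceeds $R-C_\infty$ for $\lambda$ slightly above one. By \eqref{eq:multi}, \eqref{eq:local} and \eqref{eq:JTa}, $\KML(R)>\KDK(R)$.

\emph{Part (b).} On $[0,R^\star]$, use (a) and \eqref{eq:JTc}. The map $\phi$ is the only one that attains $\Omega_1$, so it attains $\Omega_\lambda$ on some interval $[1,\lambda_1]$ with $1<\lambda_1\le\lambda_0$. Its cells are the regions $\D_x(s)$ for constant $s$. Put $w_x:=W(\phi^{-1}(x)|x)$, take $P_\lambda(x)\propto w_x^{1/\lambda}$, and let $R_\lambda:=H(P_\lambda)$.

By \eqref{eq:type} and the equality case of \eqref{eq:cond}, both $\KML(R_\lambda)$ and $\KO(R_\lambda)$ are at most $-\sum_xP_\lambda(x)\log w_x$. By \eqref{eq:gibbs}, this number is $\lambda(R_\lambda-\Omega_\lambda)$. It is also a lower bound on both exponents, by \eqref{eq:multi}, \eqref{eq:local} and Lemma~\ref{lem:omura}. Thus
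\begin{equation}
\KML(R_\lambda)=\KO(R_\lambda)=-\sum_xP_\lambda(x)\log w_x.\label{eq:contact}
\end{equation}
Since $P_1$ is not uniform on its support, $R_\lambda$ increases strictly and continuously from $R_1=R^\star$. Take $\delta=R_{\lambda_1}-R^\star$.

Finally, almost every $W$ has no ties within a column, and then $\mathsf G^\star$ is a forest. In that case $\phi$ takes at least two values, because all rows sum to one. Uniformity would impose one of finitely many nontrivial linear equations on $W$, and so holds only on a null set.
\end{proof}

\subsection{Cutoff rates and the tie rule}
\label{sec:cutoff}
The exponent $\KDK$ has no supporting line steeper than $R-C_\infty$. The exponent $\KML$ has one of every slope $\lambda\ge1$, and the proof of Proposition~\ref{prop:multi} shows that this line meets the rate axis at $\bar\Gamma_\lambda$. These intercepts continue Csisz\'ar's generalized cutoff rates \cite{Csiszar} past $\bar\Gamma_1=C_\infty$.

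The steeper lines disappear if ties are broken uniformly at random. Indeed, let $a=\min\{R,R_\star\}$. Corollary~\ref{cor:low} provides codes of rate $a$ and exponent $\KDK(a)$ with ties counted as errors. Repeating each codeword $\lceil\mathrm e^{n(R-a)}\rceil$ times gives every message the exponent $\KDK(a)+R-a=\KDK(R)$.

\subsection{An obstruction for general channels}
Let $\mathsf H$ be a regular graph with vertex set $\mathcal V$ and $E$ edges. Its Shannon capacity is $\Theta:=\sup_k\alpha(\mathsf H^k)^{1/k}$, where $\alpha$ is the independence number and powers are strong products \cite{Shannon}. For $N\ge1$, define a channel $W_N$ with both alphabets equal to $\mathcal V\times\{1,\dots,N\}$. On input $(v,j)$, the output is uniform over $(v,j)$ itself and all $(v',j')$ with $v'$ adjacent to $v$. Let $R_N$ be the supremum of the rates at which $\KML$ is finite for $W_N$.

\begin{proposition}\label{prop:shannon}
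We have $N\Theta\le\mathrm e^{R_N}\le N\Theta+2E$, so that $\Theta=\lim_{N\to\infty}\mathrm e^{R_N}/N$. If $\mathsf H$ is the pentagon and $N\ge43$, the formula of Theorem~\ref{thm:main}(b) is false for $W_N$.
\end{proposition}
\begin{proof}
All positive entries of $W_N$ are equal, so the decoder returns the first codeword that can produce the output.

Take all words of length $k$ whose $\mathcal V$-component lies in a fixed maximum independent set of $\mathsf H^k$. Each such word, received without change, can come from no other codeword. Powers of this code have a finite exponent, which proves the lower bound.

Conversely, suppose that all $p_m>0$. Choose an output $\by_m$ that $\bx_m$ can produce and that is decoded as $m$. Label each coordinate of message $m$ as follows. If input and output are the same symbol $(v,j)$, use the label $j$. Otherwise, use the ordered pair of their $\mathcal V$-components, which is one of $2E$ possibilities.

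Consider the messages with a given label sequence, having $d$ labels of the first kind. Suppose that two of them, $m<m'$, have equal or adjacent $\mathcal V$-components at each of these $d$ coordinates. Then $\bx_m$ can produce $\by_{m'}$, which is a contradiction. Hence there are at most $\alpha(\mathsf H^d)$ such messages, and
\begin{equation*}
M\le\sum_{d=0}^n\binom nd(2E)^{n-d}N^d\alpha(\mathsf H^d)\le(N\Theta+2E)^n.
\end{equation*}

For any $s$, the inputs with nonempty $\D_x(s)$, listed by decreasing weight, form a code of length one with all $p_m>0$. The same count gives $Z_\lambda(W_N)\le N\alpha(\mathsf H)+2E$ for all $\lambda$. For the pentagon, the single-letter formula is therefore infinite above $\log(2N+10)$. But $\Theta\ge\sqrt5$ \cite{Shannon}, and $N\sqrt5>2N+10$ when $N\ge43$.
\end{proof}

The separation of diagonal from off-diagonal edges in this proof is borrowed from reductions of independent sets to induced matchings \cite{CLN}. Asymptotic induced matching numbers are compared with Shannon capacity in \cite{GMNPR}, and a link between unique decoding and Sperner capacity appears in \cite{BLS}.

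\section{Examples}
\subsection{Erasure channels}
Let $W$ be the $q$-ary erasure channel with erasure probability $\epsilon\in(0,1)$. Its transition graph is a tree. For every $\lambda\ge1$, an optimal map decodes each unerased letter as itself and gives the erasure to one input. Hence
\begin{equation*}
Z_\lambda(W)=1+(q-1)(1-\epsilon)^{1/\lambda}.
\end{equation*}
Since the same map is optimal throughout and \eqref{eq:local} holds for all $\lambda\ge1$, so does \eqref{eq:contact}. Let $\kappa$ be the mass that $P_\lambda$ gives to the other $q-1$ inputs, and let $h$ be the binary entropy. Then
\begin{align*}
R&=h(\kappa)+\kappa\log(q-1),\\
\KML(R)&=\KO(R)=\kappa\log\frac1{1-\epsilon}.
\end{align*}
As $\lambda$ increases from one, $R$ covers $[R^\star,\log q)$. The formula extends to $R=\log q$ by monotonicity and the choice of uniform $P$ in \eqref{eq:type} and \eqref{eq:cond}. Both exponents equal $\KDK$ below $R^\star$ and are infinite above $\log q$. Thus $\KML=\KO$ at every rate.

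For $q=2$, let $u_{\bx}$ be the probability that the unerased bits identify $\bx$ within a set $\mathcal C\subseteq\{0,1\}^n$. Theorem~\ref{thm:main}(a) gives
\begin{equation*}
\sum_{\bx\in\mathcal C}u_{\bx}^{\theta}\le\big(1+(1-\epsilon)^\theta\big)^n,\qquad0<\theta\le1.
\end{equation*}
This special case can also be derived from the monotonicity of $\log\mathbb P_p(A)/\log p$ for increasing events $A$ \cite[Theorem~2.38]{Grimmett}. If every word is identified by some $k\le n/2$ coordinates, then $u_{\bx}\ge(1-\epsilon)^k$. Optimizing over $\epsilon$ and $\theta$ gives $|\mathcal C|\le\mathrm e^{nh(k/n)}$, which recovers the exponent found in \cite{CRZ}.

Linear codes can fall well short. The last message of a linear code of dimension $k$ is decoded only if at least $k$ bits survive. At rate $\log2$, its exponent is therefore at least $\log\frac1{1-\epsilon}$. This is twice the optimum, which is achieved by the set of all words of weight $\lfloor n/2\rfloor$.

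\subsection{Binary-input channels}
For $\X=\{1,2\}$, put $a_\tau:=W(\{L_1\le\tau\}|1)$ and $b_\tau:=W(\{L_1>\tau\}|2)$. Lemma~\ref{lem:ordered} gives
\begin{equation*}
Z_\lambda(W)=\max_{\tau\in[0,\infty]}\big\{a_\tau^{1/\lambda}+b_\tau^{1/\lambda}\big\}.
\end{equation*}
The exponent is thus determined at every rate by $\KDK$ and the one-letter likelihood ratio tests. Letting $\lambda\to\infty$ in Theorem~\ref{thm:main}(b), for instance, gives
\begin{equation*}
\KML(\log2)=-\tfrac12\log\max_\tau a_\tau b_\tau.
\end{equation*}

Once outputs with equal likelihood ratios are merged, at most one output has two ML inputs. Theorem~\ref{thm:threshold}(a) then applies, with $R^\star$ computed for the merged channel.

The merging matters. Split the erasure symbol of the binary erasure channel into two equally likely symbols. This changes neither $\KML$ nor $\KDK$. However, giving one new symbol to each input shows that $R^\star=\log2$ for the split channel. On $\big(h(\frac1{2-\epsilon}),\log2\big]$, we now have $\KML>\KO=\KDK$. The forest hypotheses in Theorems~\ref{thm:main}(c) and~\ref{thm:threshold}(a) therefore cannot be dropped.

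\section{Concluding Remarks}
The gap found in \cite{JT} has a coding interpretation. When the ML pairs form a forest, $R^\star$ is the last rate at which an ML decoder with a fixed priority among messages can give the optimal average exponent to all of them. Beyond it, Omura's exponent is the exact answer for erasure channels and, over an interval of rates, for almost every channel.

We have not located the threshold for general channels whose ML graph has cycles. Corollary~\ref{cor:low} shows that it is at least $R^\circ$. Proposition~\ref{prop:shannon} concerns only the rate at which $\KML$ becomes infinite, and leaves open whether $R^\circ$ is the threshold for every DMC.

\end{document}
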